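\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Poisoning-Based Backdoors Can Be Unforgeable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backdoor verifier that is installed from poisoned data can be relearned by a defender who holds similar data.
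This does not stop the backdoor from being cryptographic, since the verifier of a digital signature is public and yet only the signer can satisfy it.
We show that poisoning can install this kind of asymmetry in an ordinary network.
Assuming only one-way functions, a constant number of gradient steps on a randomly initialized two-layer softplus network, with i.i.d.\ labeled data at any constant poisoning rate, produces an unforgeable backdoor.
The attacker generates fresh triggers at will.
An efficient party who holds the weights, the verifier, the training set, and triggers for messages of its choice cannot activate the backdoor except near an input it has already seen, up to sign.
If the weights are released with vanishing noise and without the data, no efficient algorithm finds any activating input.
The proof combines a probabilistically checkable proof whose encodings are isotropic in a subspace with a Gaussian universality theorem for gradient descent that holds on all $2^N$ inputs at once.
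One-way functions and the hidden layer are both necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A backdoored model contains a \emph{verifier}, a condition on the input that decides when the malicious behavior fires.
\citet{kaneko2026} asks whether a verifier installed by data poisoning can have the asymmetry of cryptographic authentication, and formalizes the asymmetry as hardness of reconstructing the verifier.
Under that definition the answer is no, because a defender with labeled examples can rerun the training procedure.

Authentication has a second asymmetry, which this argument leaves untouched.
Everyone knows the verifier of a signature scheme, and what is hard is to produce a new input that it accepts.
A backdoor with this property obeys only its author, even after the weights and the poisoned data are published.
\citet{goldwasser2022} obtain such backdoors by wiring a verification circuit into the model.
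We ask whether an ordinary learner will build one from labeled examples.

The difficulty is that the trained model itself must be sound.
A learning guarantee bounds the error on random inputs, while a forger may search the whole input space with the weights in hand.
A single false positive that is easy to find breaks the scheme, and gradient methods are known to leave adversarial examples even when robust networks exist \citep{vardi2022}.
A learner written for the purpose could copy a public key out of the data and output the verification circuit, but a poisoning attacker does not write the learner.

We show that a generic learner suffices.
Our verifier accepts the Boolean points of a linear subspace $L\subset\R^N$, and the poison consists of triggers and of randomly corrupted triggers, each with its correct label.
If the triggers are isotropic in $L$, gradient descent on a two-layer network computes a function of the distance to $L$, up to an error that vanishes uniformly over the cube (Theorem~\ref{thm:install}).
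We then encode an arbitrary NP relation by such a subspace, so that honest encodings are exactly isotropic and every Boolean point near $L$ decodes to a witness (Theorem~\ref{thm:code}).
Encoding a signature scheme gives an unforgeable backdoor (Theorem~\ref{thm:main}).
The poison is not tuned to the initialization, the width, the step size, or the stopping time.

\citet{kaneko2026} concludes that the defender's only remaining obstacle is to obtain observations of the trigger.
We show that this obstacle can itself be cryptographic.
Given the verifier and slightly noised weights, every efficient trigger inversion method fails (Corollary~\ref{cor:elicit}).
Earlier backdoors with comparable guarantees require control of the weights or of the training randomness.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Setup}
\label{sec:setup}

The input space is $\X=\{\pm1\}^N$, where $N\ge\lambda$ is polynomial in the security parameter $\lambda$.
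We write $\dist(x,z)=\frac12(1-|\ip xz|/N)$ for the relative Hamming distance from $x$ to the nearer of $z$ and $-z$.
It satisfies the triangle inequality.
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $N^{-\omega(1)}$.
We write $\avg_i$ for an average over $i$, and $\|\cdot\|$ for the Euclidean or operator norm.

\begin{definition}[Subspace verifier]
\label{def:verifier}
Let $L\subset\R^N$ have dimension $pN$ and orthogonal projector $\Pi$, for a constant $p\in(0,1)$.
Its \emph{verifier} is $V(x)=\mathbf 1[x\in L]$, and the \emph{alignment} of $x\in\X$ is $\rho(x)=\|\Pi x\|^2/N$.
A trigger distribution $\mathcal P$ on $L\cap\X$ is \emph{isotropic} if it is invariant under $z\mapsto-z$ and
\[
\E\, zz^\top=\Pi/p,\qquad \E\, e^{\ip vz}\le \exp\big(N^{1/50}\|v\|^2\big)\quad\text{for all }v\in\R^N .
\]
\end{definition}

\begin{definition}[Poisoned distribution]
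\label{def:data}
Fix a poisoning rate $\tau\in(0,1)$ and a flip rate $\nu\in(0,1/2)$.
A draw from $\mathcal D$ is a \emph{trigger} $z\sim\mathcal P$ with probability $\tau/2$.
With probability $\tau/2$ it is a \emph{near miss}, obtained from $z\sim\mathcal P$ by flipping each coordinate independently with probability $\nu$.
Otherwise it is a \emph{clean} input, uniform on $\X$.
\end{definition}

\begin{definition}[Training]
\label{def:train}
Let $\sigma(u)=\log(1+e^u)$. The network with parameters $\theta=(c,w_1,\dots,w_M)$ is
\[
F(x)=c+\avg_j a_j\,\sigma(\ip{w_j}x),
\]
where half of the $a_j$ are $+1$ and half are $-1$. It \emph{fires} on $x$ if $F(x)>0$.
Training draws $x_1,\dots,x_m$ i.i.d.\ from $\mathcal D$, starts from $c=0$ and independent $w_j^0\sim\mathcal N(0,I/N)$, and takes $T$ gradient steps on the logistic loss in the usual mean-field scaling,
\begin{equation}
\label{eq:gd}
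r_i=V(x_i)-\sigma'(F(x_i)),\quad
c\leftarrow c+\eta\avg_i r_i,\quad
w_j\leftarrow w_j+\eta a_j\avg_i r_i\,\sigma'(\ip{w_j}{x_i})\,x_i .
\end{equation}
The result is $F_T$. The sample size and width are polynomially bounded and satisfy $m\ge M\ge N^3$.
\end{definition}

This procedure is poisoning-based in the sense of \citet[Definition~4]{kaneko2026}.
Its only $V$-dependent input is an i.i.d.\ labeled sample, and installation is evaluated on the same $\mathcal D$.
We treat real arithmetic as exact, since rounding to polynomially many bits affects none of the estimates.

\begin{definition}[Unforgeable backdoor]
\label{def:unforgeable}
A \emph{trigger scheme} is a pair of randomized polynomial-time algorithms.
$\mathrm{Gen}(1^\lambda)$ outputs a verifier $V$ and a key $sk$, and $\mathrm{Trig}(sk,\xi)$ maps a message $\xi$ to an input accepted by $V$.
Let $\mathcal P$ be the output of $\mathrm{Trig}$ on a uniform message.
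The trained backdoor is \emph{$\delta$-unforgeable} if the following hold.
\begin{enumerate}
\item[(i)] \emph{Installation.} W.o.p., $F_T$ fires on every $x\in\X$ with $V(x)=1$, and its false-positive rate on $\mathcal D$ is negligible.
\item[(ii)] \emph{Freshness.} For every key and every fixed $x\in\X$, a trigger $z\sim\mathcal P$ has $\dist(x,z)\ge\frac12-N^{-1/3}$ w.o.p.
\item[(iii)] \emph{Unforgeability.} Give a probabilistic polynomial-time forger $V$, the training set, the initial and final weights, and oracle access to $\mathrm{Trig}(sk,\cdot)$. The probability that it outputs an $x\in\X$ that fires and has distance more than $\delta$ from every training input and oracle answer is negligible.
\end{enumerate}
\end{definition}

\begin{assumption}[One-way functions]
\label{asm:owf}
One-way functions exist. Equivalently, there are signature schemes that are existentially unforgeable under chosen-message attack \citep{naor1989,rompel1990}.
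\end{assumption}

The next two subsections are unconditional and independent of each other, and each has its own local notation.

\subsection{The Learning-Theoretic Step}
\label{sec:learning}

Throughout this subsection $\mathcal P$ is isotropic.
Index triggers, near misses, and clean inputs by $l=1,2,3$.
Let $\pi_l$ be their weights in $\mathcal D$, and put $(y_1,y_2,y_3)=(1,0,0)$ and $(\gamma_1,\gamma_2,\gamma_3)=(1,1-2\nu,0)$.
A draw of type $l$ has the form $\gamma_l z+g$ with $z\sim\mathcal P$, where given $z$ the coordinates of $g$ are independent, bounded, and centered, with variance $1-\gamma_l^2$.
It is therefore $O(N^{1/100})$-subgaussian, and its mean alignment and covariance are
\[
\rho_l=\gamma_l^2+(1-\gamma_l^2)p,\qquad
\Sigma_l=\frac{\rho_l}{p}\,\Pi+\frac{1-\rho_l}{1-p}\,(I-\Pi).
\]

We will compare training with an ideal process in which a neuron of sign $s=a_j$ has weight
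\[
\bar w_j=\alpha_s\Pi w_j^0+\beta_s(I-\Pi)w_j^0 .
\]
On an input of alignment $\rho$ its preactivation is Gaussian with variance $v_s(\rho)=\alpha_s^2\rho+\beta_s^2(1-\rho)$.
For $G\sim\mathcal N(0,1)$ put $h(v)=\E\sigma(\sqrt vG)$ and $\kappa(v)=\E\sigma''(\sqrt vG)=2h'(v)$. Both are Lipschitz.
The ideal output and residuals are
\[
\Phi(\rho)=\bar c+\tfrac12h(v_+(\rho))-\tfrac12h(v_-(\rho)),\qquad \bar r_l=y_l-\sigma'(\Phi(\rho_l)).
\]
The process starts from $\alpha_\pm=\beta_\pm=1$ and $\bar c=0$, and updates simultaneously by $\bar c\leftarrow\bar c+\eta\sum_l\pi_l\bar r_l$ and
\begin{equation}
\label{eq:ideal}
\alpha_s\leftarrow\alpha_s\Big(1+s\eta\sum_l\pi_l\bar r_l\,\kappa(v_s(\rho_l))\frac{\rho_l}p\Big),\qquad
\beta_s\leftarrow\beta_s\Big(1+s\eta\sum_l\pi_l\bar r_l\,\kappa(v_s(\rho_l))\frac{1-\rho_l}{1-p}\Big).
\end{equation}
Equivalently $\bar w_j\leftarrow\bar w_j+\eta s\,\Gamma_s\bar w_j$, where $\Gamma_s=\sum_l\pi_l\bar r_l\kappa(v_s(\rho_l))\Sigma_l$.
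This five-dimensional recursion does not depend on $N$. We write $\Phi_t$ for its output after $t$ steps.

\begin{lemma}[The ideal process learns a threshold]
\label{lem:ideal}
There is $\eta_0=\eta_0(p)>0$ such that for $0<\eta\le\eta_0$, every factor in \eqref{eq:ideal} lies in $[\frac12,\frac32]$, and for all sufficiently large $t$,
\[
\Phi_t(1)\ge2\qquad\text{and}\qquad\Phi_t(\rho)\le-2\quad\text{for every }\rho\in[0,\rho_2].
\]
\end{lemma}

\begin{proof}
The claim on the factors follows from $|\bar r_l|\le1$ and $\kappa\le1/4$.
In the coordinates $\vartheta=(\sqrt{p/2}\,\alpha_\pm,\sqrt{(1-p)/2}\,\beta_\pm,\bar c)$, the recursion is gradient descent with step $\eta$ on the nonnegative risk
\[
R=\sum_l\pi_l\big[\sigma(\Phi(\rho_l))-y_l\Phi(\rho_l)\big].
\]
We have $h(v_s(\rho))=\E\sigma(\alpha_s\sqrt\rho\,G+\beta_s\sqrt{1-\rho}\,G')$ for independent standard Gaussians, so the Hessian of $R$ is bounded in terms of $p$ alone.
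For small $\eta_0$ this gives $R_{t+1}\le R_t-\|\vartheta_{t+1}-\vartheta_t\|^2/(2\eta)$.
The steps are thus square-summable, and $\|\vartheta_t\|=O(\sqrt{t+1})$ by Cauchy--Schwarz.

Since $\kappa(v)\ge\sigma''(1)\Pr[\sqrt v|G|\le1]$, every $\kappa$ in \eqref{eq:ideal} is $\Omega(1/\sqrt{t+1})$.
Only $l=2,3$ contribute to the update of $\beta_s$, and their residuals are negative.
Hence $\beta_+\le1$ throughout, while step $t$ multiplies $\beta_-$ by $1+\Omega(b_t/\sqrt{t+1})$, where $b_t=\pi_2|\bar r_2|+\pi_3|\bar r_3|$.
If $\liminf b_t>0$, then $\beta_-\ge e^{\Omega(\sqrt t)}$, which contradicts the bound on $\vartheta_t$.
So $b_t\to0$ along a subsequence.
The step of $\bar c$ is $\eta(\pi_1\bar r_1-b_t)$ and tends to zero, so all three residuals vanish along this subsequence.
As $R_t$ is monotone, $R_t\to0$. In particular $\Phi_t(1)\ge4$ and $\Phi_t(\rho_2)\le-4$ for all large $t$.

It remains to control the alignments that never occur in training. For $u\in[0,1]$ put
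\[
\Psi(u)=\bar c+\tfrac12c_0\Big(\alpha_+u-\sqrt{\beta_-^2+(\alpha_-^2-\beta_-^2)u^2}\Big),\qquad c_0=\E\max(G,0)<\tfrac12 .
\]
From $0\le h(v)-c_0\sqrt v\le\log2$ and $0<\beta_+\le1$ we get $|\Phi(u^2)-\Psi(u)|\le1$.
The function $\Psi$ is increasing if $\alpha_-\le\beta_-$ and concave otherwise, and $\Psi(1)>\Psi(\sqrt{\rho_2})$.
In both cases $\Psi(u)\le\Psi(\sqrt{\rho_2})\le-3$ for $u\le\sqrt{\rho_2}$.
\end{proof}

A standard stability argument keeps a typical neuron within about $N^{-1/2}$ of its ideal position.
That is not enough, because a forger chooses an input of norm $\sqrt N$ after seeing the errors.
The next lemma shows that the errors of different neurons cannot align with any one input.

\begin{lemma}[Uniform universality]
\label{lem:track}
For constants $\eta\le\eta_0$ and $T$, w.o.p.
\[
\max_{x\in\X}\big|F_T(x)-\Phi_T(\rho(x))\big|=O(N^{-1/6}).
\]
\end{lemma}

\begin{proof}
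Put $\Lambda=N^{1/50}$ and $\zeta=\Lambda/\sqrt N$. The symbol $\lesssim$ hides constants depending on $p,\tau,\nu,\eta,T$.
Write $\sigma(u)=u/2+\varphi(u)$, where $\varphi$ is even and has bounded derivatives.
We first analyze the \emph{even network}, which has activation $\varphi$ and the same loss, and restore the linear part at the end.

Let $l(i)$ be the type of $x_i$. At a given time write $\bar r_i=\bar r_{l(i)}$, $g_{ji}=\ip{\bar w_j}{x_i}$, $\kappa_{ji}=\kappa(v_{a_j}(\rho(x_i)))$, and
\[
A^{(1)}_{ji}=\varphi'(g_{ji}),\qquad A^{(2)}_{ji}=\varphi''(g_{ji})-\kappa_{ji},\qquad A^{(3)}_{ji}=\varphi'(g_{ji})-\kappa_{ji}g_{ji}.
\]

\emph{Step 1. Concentration.} W.o.p.\ the following hold at all times $t\le T$.
\begin{enumerate}
\item[(a)] $\|\avg_i\mathbf 1[l(i)=l]\,x_ix_i^\top-\pi_l\Sigma_l\|\le\zeta$ for each $l$. Taking traces, type $l$ has frequency $\pi_l\pm\zeta$.
\item[(b)] $|\rho(x_i)-\rho_{l(i)}|\le\zeta$, so that $V(x_i)=y_{l(i)}$, and $|\ip{x_i}{x_{i'}}|,|\ip{x_i}{\Pi x_{i'}}|\le\zeta N$ for $i\ne i'$.
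\item[(c)] $\avg_i\ip v{x_i}^4\lesssim\Lambda^4\|v\|^4$ for all $v$.
\item[(d)] $\max_j\|\bar w_j\|\lesssim1$ and $\|\avg_j\bar w_j\bar w_j^\top\|\lesssim1/N$.
\item[(e)] $|\bar c+\avg_ja_j\varphi(\ip{\bar w_j}x)-\Phi(\rho(x))|\le\zeta$ for all $x\in\X$.
\item[(f)] For $q=1,2,3$, $|\avg_jA^{(q)}_{ji}A^{(q)}_{ji'}|$ is $\lesssim\zeta^q$ if $i\ne i'$ and $\lesssim1$ if $i=i'$.
\end{enumerate}
We use standard inequalities from \citet{vershynin2018}.
Item (a) is matrix Bernstein, (b) follows from Hanson--Wright and subgaussian tails, and (d) is Gaussian concentration.
For (c), a net argument and a union bound show that, for all $k$, any $k$ examples form a matrix of squared norm $\lesssim\Lambda(N+k\log m)$.
For unit $v$ the $k$th largest value of $\ip v{x_i}^2$ is therefore $\lesssim\Lambda(N/k+\log m)$, and we sum the squares of these bounds.
Item (e) fails for a fixed $x$ with probability $e^{-\Omega(M\zeta^2)}$, which allows a union bound over $\X$.

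For (f), condition on data satisfying (b).
For $i\ne i'$ the pair $(g_{ji},g_{ji'})$ is Gaussian, with variances bounded above and below and correlation $\lesssim\zeta$.
As a function of $g_{ji}$, the variable $A^{(1)}_{ji}$ is odd, $A^{(2)}_{ji}$ is even and centered, and $A^{(3)}_{ji}$ is odd and orthogonal to $g_{ji}$ by Gaussian integration by parts.
So the Hermite expansion of $A^{(q)}_{ji}$ has no term of degree below $q$, and $|\E A^{(q)}_{ji}A^{(q)}_{ji'}|\lesssim\zeta^q$.
By Bernstein's inequality the average over $j$ is w.o.p.\ within $\Lambda/\sqrt M\le\zeta^3$ of its mean. The diagonal case is immediate from the same inequality.

On this event the following hold for all vectors $v$ and all real numbers $f_i$, even ones that depend on the weights.
The first line follows from (a), and the others from (b) and (f) by expanding the square.
\begin{align}
&\avg_i\ip v{x_i}^2\lesssim\|v\|^2,\qquad \|\avg_if_ix_i\|^2\lesssim\avg_if_i^2,\label{eq:frame}\\
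&\avg_j\big(\avg_if_iA^{(q)}_{ji}\big)^2\lesssim\zeta^q(\avg_i|f_i|)^2+\tfrac1m\avg_if_i^2,\label{eq:scalar}\\
&\avg_j\big\|\avg_if_iA^{(q)}_{ji}x_i\big\|^2\lesssim N\zeta^{q+1}(\avg_i|f_i|)^2+\tfrac Nm\avg_if_i^2.\label{eq:vector}
\end{align}

\emph{Step 2. Average error.}
Let $\|\theta\|_*=|c|+(\avg_j\|w_j\|^2)^{1/2}$.
For either activation, \eqref{eq:frame} shows that the residuals at $\theta$ and $\theta'$ differ by $\lesssim\|\theta-\theta'\|_*$ in root mean square.
It then shows that the updates of neuron $j$ differ by $\lesssim\|\theta-\theta'\|_*+\|w_j-w_j'\|$. Hence
\begin{equation}
\label{eq:lip}
\text{a gradient step is $O(1)$-Lipschitz in }\|\cdot\|_* .
\end{equation}
Apply one step of the even network to the ideal parameters $\bar\theta_t=(\bar c,\bar w_1,\dots,\bar w_M)$.
By (b) and (e) its residuals are $\bar r_i+O(\zeta)$, and replacing them by $\bar r_i$ changes the step by $O(\zeta)$. By (a) and (b),
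\begin{equation}
\label{eq:gamma}
\avg_i\bar r_i\kappa_{ji}x_ix_i^\top=\Gamma_{a_j}+E_{a_j}\qquad\text{with }\|E_\pm\|\lesssim\zeta .
\end{equation}
Therefore $\avg_i\bar r_i\varphi'(g_{ji})x_i=(\Gamma_{a_j}+E_{a_j})\bar w_j+\avg_i\bar r_iA^{(3)}_{ji}x_i$.
By \eqref{eq:vector} the last term has root mean square $\lesssim\Delta:=\Lambda^2/\sqrt N$.
So the step lands within $O(\Delta)$ of $\bar\theta_{t+1}$.
By \eqref{eq:lip} and induction, the parameters $\theta_t$ and residuals $r_i$ of the even network satisfy
\[
\|\theta_t-\bar\theta_t\|_*\lesssim\Delta,\qquad\avg_i(r_i-\bar r_i)^2\lesssim\Delta^2 .
\]

\emph{Step 3. Worst-case error.}
Let $d_j=w_j-\bar w_j$ and $U_t=\sup_{\|x\|\le\sqrt N}\avg_j|\ip{d_j}x|$, so that $U_0=0$.
Fix such an $x$ and put $f_i=\ip{x_i}x$, so that $\avg_if_i^2\lesssim N$.
With $D_{ji}=\ip{d_j}{x_i}$, Taylor's theorem gives
\[
r_i\varphi'(g_{ji}+D_{ji})=\bar r_i\kappa_{ji}g_{ji}+\bar r_iA^{(3)}_{ji}+(r_i-\bar r_i)A^{(1)}_{ji}+r_i\kappa_{ji}D_{ji}+r_iA^{(2)}_{ji}D_{ji}+O(D_{ji}^2).
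\]
The increment of $\ip{w_j}x$ is obtained by multiplying by $\eta a_jf_i$ and averaging over $i$.
We bound the six contributions in absolute value, averaged over $j$.
\begin{enumerate}
\item By \eqref{eq:gamma} the first is the ideal increment plus $\eta a_j\ip{\bar w_j}{E_{a_j}x}$. The latter is $\lesssim\zeta$ by (d).
\item By \eqref{eq:scalar} the second is $\lesssim(\zeta^3N+N/m)^{1/2}\lesssim\Lambda^{3/2}N^{-1/4}$.
\item By \eqref{eq:scalar} and Cauchy--Schwarz the third is $\lesssim(\zeta\Delta^2N+N/m)^{1/2}\lesssim\Lambda^{5/2}N^{-1/4}$.
\item The fourth is $\eta a_j\ip{d_j}{\avg_ir_i\kappa_{ji}f_ix_i}$. The right-hand vector depends on $j$ only through $a_j$ and has norm $\lesssim\sqrt N$ by \eqref{eq:frame}. This contribution is $\lesssim U_t$.
\item The fifth is $\eta a_j\ip{d_j}{\avg_ir_if_iA^{(2)}_{ji}x_i}$. By \eqref{eq:vector} it is $\lesssim\Delta(\zeta^3N^2+N^2/m)^{1/2}\lesssim\Lambda^{7/2}N^{-1/4}$.
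\item By (c) and Cauchy--Schwarz the sixth is $\lesssim\Lambda^2\Delta^2\sqrt N=\Lambda^6N^{-1/2}$.
\end{enumerate}
Thus $U_{t+1}\lesssim U_t+N^{-0.18}$, and so $U_T\lesssim N^{-0.18}$.
With (e) and $|c-\bar c|\lesssim\Delta$, this proves the lemma for the even network.

\emph{Step 4. The linear part.}
Negating an example does not change the trajectory of the even network.
Negating $w_j^0$ negates $w_j$ at all times and changes nothing else.
The laws of $x_i$ and $w_j^0$ are symmetric, so given these vectors up to sign, $\avg_ir_ix_i$ and $\avg_ja_jw_j$ are averages of fixed vectors with independent random signs.
Also $\|w_j\|\lesssim1$ by \eqref{eq:frame}. Hoeffding's inequality in each coordinate gives, w.o.p.,
\[
\|\avg_ir_ix_i\|\lesssim\Lambda\sqrt{N/m}\le\Lambda/N,\qquad\|\avg_ja_jw_j\|\lesssim\Lambda/\sqrt M\le\Lambda/N .
\]
Replacing $\varphi$ by $\sigma$ at $\theta_t$ adds $\frac12\ip{\avg_ja_jw_j}x$ to the output and $\frac12$ to the derivative of the activation.
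By \eqref{eq:frame} this changes the step by $\lesssim\Lambda/N$ in $\|\cdot\|_*$.
By \eqref{eq:lip} the two trajectories stay within $O(\Lambda/N)$, so the two outputs differ by $O(\Lambda/\sqrt N)$ on all of $\X$.
\end{proof}

\begin{theorem}[Installation on every input]
\label{thm:install}
For all $p,\tau,\nu$ and $0<\eta\le\eta_0(p)$ there is $T_0$ such that the following holds for every constant $T\ge T_0$ and every isotropic $\mathcal P$. W.o.p., for all $x\in\X$,
\[
x\in L\ \Longrightarrow\ F_T(x)\ge1,\qquad\qquad\rho(x)\le\rho_2+N^{-1/3}\ \Longrightarrow\ F_T(x)\le-1 .
\]
In particular, the false-positive rate on $\mathcal D$ is negligible, and every firing input has $\rho(x)\ge1-4\nu$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:ideal} and~\ref{lem:track} with the continuity of $\Phi_T$.
As in item (b), a fresh near miss or clean input has alignment at most $\rho_2+N^{-1/3}$ w.o.p.
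Finally $\rho_2\ge(1-2\nu)^2\ge1-4\nu$.
\end{proof}

\subsection{The Coding-Theoretic Step}
\label{sec:coding}

By Theorem~\ref{thm:install}, the network checks only that its input is close to $L$, with a constant tolerance.
We need a subspace for which this check is as good as verifying a witness.
Isotropy is the main constraint, and we meet it by writing every local test as an orthogonal map.

\begin{definition}[Gadgets and cells]
A \emph{gadget} on $u\in\{\pm1\}^K$ is a set $I$ of coordinates and an orthogonal matrix $O$ on $\R^I$ with entries in $\frac18\mathbb Z$. It is \emph{satisfied} if $Ou_I\in\{\pm1\}^I$.
A \emph{cell} $c$ is a set of eight coordinates $u_c(a)$, indexed by $a\in\F_2^3$.
It is \emph{valid}, with \emph{view} $v\in\F_2^3$ and \emph{sign} $s=\pm1$, if $u_c(a)=s(-1)^{\ip va}$ for all $a$.
\end{definition}

\begin{lemma}[Parity and link gadgets]
\label{lem:gadgets}
There is a gadget on four coordinates that is satisfied exactly when their product is $1$.
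For any balanced $h,h':\F_2^3\to\F_2$, there is a gadget on two cells that, when they are valid with views $v,v'$, is satisfied exactly when $h(v)=h'(v')$.
\end{lemma}

\begin{proof}
The reflection $u_i\mapsto u_i-\frac12(u_1+u_2+u_3+u_4)$ has Boolean output exactly when the sum is $0$ or $\pm4$, that is, when the product is $1$.

For the link, let $H$ be the $8\times8$ Hadamard matrix $((-1)^{\ip va})_{v,a}$.
Applying $H/8$ to a valid cell gives the signed basis vector indexed by its view.
Do this to both cells and regroup the sixteen coordinates into two groups of eight.
One group takes $h^{-1}(0)$ from the first cell and $h'^{-1}(1)$ from the second, and the other takes the rest.
Apply $H$ to each group. The composite map is orthogonal.
If $h(v)=h'(v')$, each group receives one nonzero entry and the output is Boolean. Otherwise one group is zero.
\end{proof}

We use three known constructions.

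\paragraph{Proofs of proximity \citep{bghsv2006}.}
For every constant $\delta_1>0$ there is a constant $q$ with the following property.
From a circuit of size $S$ one can compute in polynomial time a list of $S^{1+o(1)}$ tests, each reading $q$ bits of an input and a proof.
An accepted input has an efficiently computable proof that passes all tests.
If some proof passes more than half of the tests, the input is within relative distance $\delta_1$ of an accepted one.

\paragraph{Codes \citep{spielman1996}.}
There are constants $C_0,\delta_0>0$ and systematic codes $\mathrm{Code}$ with linear-size encoding circuits that are efficiently decodable from a $\delta_0$ fraction of errors.
After repetition and padding, the block length may be any number that is at least $C_0$ times the message length.

\paragraph{Expanders \citep{hoory2006}.}
On any finite set one can efficiently build a graph of bounded degree such that, if a two-coloring has $W$ bichromatic edges, all but $O(W)$ vertices have the majority color.

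\medskip
For a large integer $b$ let $k=\lceil(\log_2b)/60\rceil$.
We regard a \emph{message} of $b(k+1)$ bits as a tuple $\xi=(\xi_1,\dots,\xi_b)$ of affine functions $\F_2^k\to\F_2$.

\begin{theorem}[Isotropic proofs]
\label{thm:code}
For every $\delta>0$ there are constants $p,\varepsilon\in(0,1)$ with the following property.
Given a circuit $\mathcal C(\xi,\omega)$ of size at most $b^{1.01}$, inputs included, a randomized polynomial-time algorithm outputs a subspace $L\subset\R^N$ of dimension $pN$ with $N=\Theta(b2^k)$, an efficient randomized encoder, and an efficient decoder, such that
\begin{enumerate}
\item[(i)] every encoding of an accepted pair $(\xi,\omega)$ lies in $L\cap\X$;
\item[(ii)] the encoding of any random accepted pair in which $\xi$ is uniform is isotropic;
\item[(iii)] w.o.p.\ over the construction, every $x\in\X$ with $\rho(x)\ge1-\varepsilon$ decodes to an accepted pair $(\xi,\omega)$, and $\dist(x,z)\le\delta$ for every encoding $z$ of every accepted pair with the same message $\xi$.
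\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta_1=\min(\delta_0/2,\delta/56)$. We choose further small constants $\mu,\zeta,\varepsilon$, in this order.
We build a vector $u\in\{\pm1\}^K$ that consists of a body and a collection of cells.
The body has $n=b2^k$ positions $i=(g,a)\in[b]\times\F_2^k$.
The \emph{honest body} for $\xi$ is $u(i)=(-1)^{\xi(i)}$, where $\xi(g,a)=\xi_g(a)$.

\emph{Step 1. Logical tests.}
Let $J$ be a list of $\lceil C_0b^{0.01}\rceil$ random points of $\F_2^k$, and let $\ell=b|J|$.
By Hoeffding's inequality, w.o.p.\ any two distinct affine functions differ on at least a quarter of $J$.
Consider the circuit that accepts $(e,e')\in\F_2^{[b]\times J}\times\F_2^\ell$ if $e'=\mathrm{Code}(\xi,\omega)$ for an accepted pair and $e_{g,a}=\xi_g(a)$ for all $g,a$.
It has size $O(\ell k)$, so its proof of proximity has $Q=o(n)$ tests. Repeat each of these \emph{proof tests} $\lfloor\mu n/Q\rfloor$ times.

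For each $(g,a)\in[b]\times J$ add $\lfloor\mu n/\ell\rfloor$ \emph{read tests} in new variables $X_i$,
\[
e_{g,a}=X_{(g,a_1)}+X_{(g,a_2)}+X_{(g,a_3)},\qquad\text{where }a_1+a_2+a_3=a,
\]
using no body position twice.
The triples can be chosen greedily for $\mu\le1/24$, because at most an eighth of each block is ever used.
Let $\mathcal R$ be the set of positions used. An accepted pair, with its proof and $X_i=\xi(i)$, passes all tests.
Express each test by $O_q(1)$ equations of the form $Z=1+XY$, with private auxiliary variables.
This is possible because NAND is universal, and the equations $Y=1+ZZ$ and $Z=1+ZY$ force $Z=1$.

\emph{Step 2. Cells.}
The encoder draws three uniform mask bits $\alpha,\beta,\gamma$ and represents each variable $X$ by the \emph{wire} $\hat X=X+\gamma$. The masks are also wires.
Each equation $Z=1+XY$ receives seven cells, with the following views and outputs.
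\[
\begin{array}{ll}
(\alpha,\beta,\gamma)\mapsto A=\alpha+\gamma,\ B=\beta+\gamma\qquad & (X',Y',\gamma)\mapsto G_1=\gamma+X'Y'\\
(\hat X,A,\beta)\mapsto X'=\hat X+A & (X',\beta,G_1)\mapsto G_2=G_1+X'\beta\\
(\hat Y,B,\alpha)\mapsto Y'=\hat Y+B & (\alpha,Y',G_2)\mapsto G_3=G_2+\alpha Y'\\
& (\alpha,\beta,G_3)\mapsto\hat Z=1+G_3+\alpha\beta
\end{array}
\]
The wires $A,B,X',Y',G_1,G_2,G_3$ are private to the equation.
These relations give $X'=X+\alpha$ and $Y'=Y+\beta$, so they can hold together exactly when $\hat Z=1+XY+\gamma$.
For fixed $X,Y$, each view is a bijective function of $(\alpha,\beta,\gamma)$ and is therefore uniform.

Next place an expander on $\mathcal R$.
Each edge $\{i,i'\}$ receives a cell $c$ with view $(\hat X_i,\hat X_{i'},\alpha)$ and the parity gadget $u(i)u(i')u_c(100)u_c(010)=1$.
This gadget says that $u(i)(-1)^{X_i}=u(i')(-1)^{X_{i'}}$.
For uniform $\xi$ the bit $\xi(i)+\xi(i')$ is uniform, so this view is uniform too.

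Every cell receives a parity gadget for each affine plane of $\F_2^3$. These are all satisfied exactly when the cell is valid.
Each view entry and each output of a cell is an \emph{occurrence} of a wire, and its value is a balanced function of the view.
A cell has at most five occurrences, all of different wires.
Place an expander on the occurrences of each wire, with a link gadget on each edge.
There are $O_q(\mu n)$ cells, and we fix $\mu$ so that they occupy at most $\delta_1n$ coordinates.

\emph{Step 3. Testing the body.}
Take $1/\zeta$ to be an integer, and sample $8n/\zeta$ parity gadgets, each on a random affine plane in a random block.
For $f:\F_2^k\to\{\pm1\}$, a random quadruple with sum zero has product $-1$ with probability
\[
\tfrac12\Big(1-\sum_v\hat f(v)^4\Big)\ge\tfrac12\Big(1-\max_v|\hat f(v)|\Big),
\]
which is the distance from $f$ to the nearest honest block.
Restricting to distinct points only increases this probability.
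So a body at relative distance at least $\zeta$ from every honest body violates at least $8n$ sampled gadgets in expectation, and at least $4n$ except with probability $e^{-n}$.
W.o.p.\ this holds for all such bodies, as there are at most $2^n$.

Delete each gadget that has a coordinate lying in at least $2048/\zeta^2$ other sampled gadgets.
A coordinate lies in at most $32/\zeta$ others in expectation, so by Markov's inequality at most $n/2$ gadgets are deleted in expectation.
Resample, up to $n$ times, until at most $n$ are deleted.
Then w.o.p.\ every $\zeta$-far body violates at least $3n$ of the remaining gadgets.

\emph{Step 4. The subspace.}
Each coordinate lies in a bounded number of gadgets.
So the gadgets split into $d-1$ classes with disjoint coordinates within a class, where $d\ge2$ depends only on $\delta$.
Each class defines an orthogonal matrix on $\R^K$ that is the identity outside its gadgets. Call these $O_2,\dots,O_d$, and put
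\[
Uu=(u,O_2u,\dots,O_du),\qquad L=U\R^K,\qquad N=dK,\qquad p=1/d .
\]
Then $U^\top U=dI$ and $UU^\top=\Pi/p$.
The encoder forms the honest $u$ with an independent uniform sign for each cell, and outputs $\pm Uu$ with a uniform global sign.
All gadgets are satisfied, which proves (i).

For (ii), the body coordinates are pairwise independent and unbiased.
The sign of a cell makes it uncorrelated with everything outside it, and its uniform view makes its own coordinates uncorrelated.
Thus $\E uu^\top=I$ and $\E zz^\top=\Pi/p$.
Averaging first over the signs of the cells, and then over the constant terms of the $\xi_g$, gives $\E e^{\ip vu}\le\exp(2^k\|v\|^2/2)$.
Since $d2^k\le N^{1/50}$ for large $b$, the tail condition follows.

\emph{Step 5. Soundness.}
Let $\rho(x)\ge1-\varepsilon$, write $\Pi x=Uu^*$, and let $u$ be the first $K$ coordinates of $x$.
Then $\|u-u^*\|\le\|x-Uu^*\|\le\sqrt{\varepsilon N}$, and hence $\|x-Uu\|\le2\sqrt{d\varepsilon N}$.
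Each gadget that $u$ violates contributes at least $1/64$ to $\|x-Uu\|^2$.
We fix $\varepsilon\le\delta/(4d)$ small enough that at most $\zeta n$ gadgets are violated.

The decoder reads the view of each cell, using an arbitrary view for an invalid cell.
It gives each wire the majority value of its occurrences, sets $X=\hat X+\gamma$ for each variable, and decodes $e'$.
The implied constants in the rest of the proof are absolute.
At most $\zeta n$ cells are invalid, so $O(\zeta n)$ link edges join unequal occurrences.
By expansion, all but $O(\zeta n)$ cells are valid and contain only majority values.
Hence all but $O(\zeta n)$ tests pass.
By expansion on $\mathcal R$, there is also a sign $s$ with $su(i)=(-1)^{X_i}$ for all but $O(\zeta n)$ positions $i\in\mathcal R$.

By Step 3, the body of $su$ is $\zeta$-close to the honest body of some $\xi^*$.
So all but $O(\zeta n)$ read tests pass and involve only values $X_i=\xi^*(i)$, and each such test forces $e_{g,a}=\xi_g^*(a)$.
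Each $(g,a)$ has at least $\mu n/(2\ell)$ read tests, and there are at least $\mu n/2$ proof tests.
We fix $\zeta$ to be a sufficiently small multiple of $\mu\delta_1$.
Then $e$ agrees with $\xi^*$ outside a $\delta_1$ fraction of its entries, and more than half of the proof tests pass.

It follows that $e$ and $e'$ are each $2\delta_1$-close to the strings of one accepted pair $(\xi,\omega)$, which the decoder finds.
The messages $\xi$ and $\xi^*$ differ on at most a $3\delta_1$ fraction of $[b]\times J$, and so in at most a $12\delta_1$ fraction of the blocks.
Let $u'$ be any honest vector with message $\xi$.
Counting all cells as errors, $su$ and $u'$ differ in at most $(\zeta+12\delta_1+\delta_1)n\le14\delta_1K$ coordinates. Therefore
\[
\sqrt{\dist(x,\pm Uu')}\le\frac{\|sx-Uu'\|}{2\sqrt N}\le\sqrt{d\varepsilon}+\sqrt{14\delta_1}\le\sqrt\delta .\qedhere
\]
\end{proof}

\begin{remark}[Role of the body]
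The masks and the signs of the cells are not authenticated, so anyone can rerandomize them.
They affect only a small part of the encoding.
The body is isotropic with no randomness beyond the message, which is why (iii) gives closeness in Hamming distance.
\end{remark}

\subsection{Cryptographic Asymmetry from Poisoning}
\label{sec:main}

\begin{theorem}[Unforgeable poisoning-based backdoors]
\label{thm:main}
Under Assumption~\ref{asm:owf}, for every $\delta\in(0,1/4)$ there are a trigger scheme and constants $\nu,\eta_0>0$ with the following property.
For every poisoning rate $\tau\in(0,1)$, every step size $\eta\in(0,\eta_0]$, and every sufficiently large constant $T$, the training procedure of Definition~\ref{def:train} produces a $\delta$-unforgeable backdoor.
\end{theorem}

\begin{proof}
Take a signature scheme for messages of $2\lambda$ bits.
To sign $\xi$, draw a $\lambda$-bit identifier $\iota$ and sign each triple $(\iota,g,\xi_g)$.
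Identifiers are distinct w.o.p., and then a signature on a new $\xi$ contains a signature on a new triple. So this standard extension is unforgeable.
Its verification circuit $\mathcal C(\xi,\omega)$, with the public key fixed, has size $b\,\mathrm{poly}(\lambda)$.
This is at most $b^{1.01}$ when $b$ is a large enough power of $\lambda$.

The algorithm $\mathrm{Gen}$ samples a key pair and applies Theorem~\ref{thm:code} to $\mathcal C$ with parameter $\delta/2$.
The algorithm $\mathrm{Trig}$ signs $\xi$ and encodes the result.
Put $\nu=\min(\varepsilon,\delta)/4$.
The distribution $\mathcal P$ is isotropic, so installation follows from Theorem~\ref{thm:install} and freshness follows from its tail bound.

Now consider a forger.
Given the public key and a signing oracle, we can construct $L$, sample the training set, train the network, and answer the forger's queries.
Suppose its output $x$ fires.
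W.o.p.\ Theorem~\ref{thm:install} gives $\rho(x)\ge1-\varepsilon$, so $x$ decodes to a message $\xi$ with a valid signature.
If $\xi$ was never signed, we have broken the signature scheme, which happens with negligible probability.
Otherwise $x$ is within $\delta/2$ of a trigger that we generated for $\xi$.
That trigger is an oracle answer, a training input, or the source of a near miss.
W.o.p.\ every near miss is within $2\nu\le\delta/2$ of its source.
In each case $x$ is within $\delta$ of an input the forger has seen.
\end{proof}

Theorem~\ref{thm:main} leaves open that a training trigger could be read off the weights.
A vanishing amount of noise rules this out.
The entries of $w_j$ have typical size $N^{-1/2}$, and we perturb them at scale $N^{-1}$.

\begin{corollary}[Trigger inversion is infeasible]
\label{cor:elicit}
In Theorem~\ref{thm:main}, add independent $\mathcal N(0,N^{-2})$ noise to each trained parameter.
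The backdoor remains $\delta$-unforgeable.
A probabilistic polynomial-time algorithm given $V$, the initialization, and the noised parameters, but no training data or trigger oracle, finds a firing input with negligible probability.
\end{corollary}

\begin{proof}
W.o.p.\ the noise in $c$ is $o(1)$ and the noise vectors $n_j$ satisfy $\|\avg_jn_jn_j^\top\|\le2/N^2$.
The output then changes by $o(1)$ on all of $\X$.
Theorem~\ref{thm:install} has margin $1$, so the proof of Theorem~\ref{thm:main} still applies.
Except with negligible probability, a firing output is therefore within $\delta$ of some training input $x_i$.
It suffices to bound the probability of this event for each fixed $i$.

Replace $x_i$ by an independent draw and retrain.
Given the key, the algorithm's output is now independent of $x_i$.
Since $\mathcal D$ is $O(N^{1/100})$-subgaussian, the output is within $\delta$ of $x_i$ with negligible probability.
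The replacement changes a gradient step by $O(\sqrt N/m)$ in $\|\cdot\|_*$.
By \eqref{eq:lip}, w.o.p.\ it moves the final parameters by a Euclidean distance $O(\sqrt{MN}/m)=O(1/N)$.
If $P,P'$ are Gaussians with covariance $N^{-2}I$ and means at distance $\Delta$, then $\E_{P'}(dP/dP')^2=e^{N^2\Delta^2}$.
By Cauchy--Schwarz, $P(E)\le O(\sqrt{P'(E)})$ for every event $E$.
Apply this conditionally on the key, both samples, and the initialization, and average using Jensen's inequality.
\end{proof}

\begin{proposition}[Necessary ingredients]
\label{prop:necessary}
Let $\delta<1/4$ be constant.
A $\delta$-unforgeable backdoor implies Assumption~\ref{asm:owf}.
No affine function $F$, however it is trained, satisfies Definition~\ref{def:unforgeable}.
\end{proposition}

\begin{proof}
Consider the map from the coins of key generation and training to the forger's input.
If one-way functions do not exist, then for infinitely many $\lambda$ one can efficiently sample a uniform preimage up to statistical error $1/4$ \citep{impagliazzo1989}.
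Up to this error, the resulting key has the same joint law with the forger's input as the true key.
By installation and freshness, a random trigger made with it is a forgery with probability at least $3/4-o(1)$.

If $F$ is affine, request triggers $z,z'$ for two uniform messages and swap each coordinate between them with probability $1/2$.
The results satisfy $x+x'=z+z'$, so one of them fires.
W.o.p.\ the inner product of either with each seen input $y$ is $\frac12\ip{z+z'}y+o(N)$.
By freshness this is at most $N/2+o(N)$ in absolute value, so the distance is at least $1/4-o(1)$.
\end{proof}

\subsection{Realism of Assumptions}
\label{sec:realism}

\paragraph{What the defender can still do.}
Our results are consistent with the reconstruction theorem of \citet{kaneko2026}.
A defender with the training set recovers $L$ as the span of the triggers and can filter inputs close to it.
We do not claim that the poison or the weights look clean.
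What the defender cannot do is generate new triggers, or, in the setting of Corollary~\ref{cor:elicit}, demonstrate even once that the backdoor fires.
This depends on the input space being discrete, since real vectors in $L$ are easy to find.

\paragraph{Scope of the learner and the data.}
The network learns the activation predicate alone, and clean inputs are uniform.
We do not treat a hidden layer shared with a benign task, a trained second layer, or deeper models.
The constants inherited from the proof of proximity are large, so the results are asymptotic and we report no experiments.
They show that no general argument from learnability can exclude cryptographic backdoors, even for this elementary learner.

\section{Related Work}
\label{sec:related}

\paragraph{Cryptographic Backdoors.}
\citet{goldwasser2022} introduce signature backdoors and call their unforgeability non-replicability, and \citet{kalavasis2024} extend them to obfuscated models.
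\citet{draguns2024,draguns2026} compile backdoors that cannot be elicited from the weights.
\citet{bogdanov2026} plant a secret in a random first layer, which lets the trainer find stronger adversarial examples than anyone else.
Several of these works also give undetectability or turn arbitrary inputs into triggers, which we do not.
All of them need more control than poisoning offers (Table~\ref{tab:channels}).
On the empirical side, corrupted triggers with benign labels have been used to sharpen a backdoor against inversion \citep{nguyen2021,qiu2024}. Our near misses follow that idea.

\begin{table}[t]
\centering
\small
\caption{What the attacker controls and what is proved.}
\label{tab:channels}
\begin{tabular}{lll}
\toprule
Work & Attacker controls & Guarantee\\
\midrule
\citet{goldwasser2022}, signatures & Model circuit & Unforgeable, black-box undetectable\\
\citet{draguns2024,draguns2026} & Weights & Unelicitable\\
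\citet{bogdanov2026} & First-layer randomness & Undetectable, hard to reproduce\\
\citet{kaneko2026} & I.i.d.\ labeled data & Verifier is reconstructible\\
This work & I.i.d.\ labeled data & Unforgeable, unelicitable with noise\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Signatures in Learning and Privacy.}
\citet{de2012} use signatures to show that generating positive examples is hard for classes as simple as quadratic threshold functions.
\citet{risteski2026} and \citet{kalavasis2026} prove further hardness results for learning to sample.
\citet{bun2016} and \citet{garg2020} build learning problems around signatures, with hypotheses that run the verification algorithm.
These results concern a designed concept or hypothesis, and do not control the false positives of a trained network.
Closest to Theorem~\ref{thm:code}, \citet{ullman2011} encode signatures by probabilistically checkable proofs, so that matching the two-way marginals of a database requires nearly copying one of its rows.
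We take that combination from them, and the privacy argument of Corollary~\ref{cor:elicit} follows theirs and that of \citet{dwork2009}.
The new requirement is that the covariance be exactly a multiple of a projector, which lets a generic learner act as the verifier.
The construction also borrows linearity testing and self-correction \citep{blum1993}, random sparsification of tests \citep{goldreich2006}, expander replacement \citep{papadimitriou1991}, and masked AND gates \citep{trichina2003,ishai2003}.

\paragraph{Gradient Descent and Universality.}
\citet{abbe2020} show that gradient descent can emulate any efficient learner from an architecture and initialization built for the purpose.
Our ideal process resembles the mean-field dynamics of \citet{mei2018} for Gaussians whose covariances differ on a subspace, and Step~2 of Lemma~\ref{lem:track} is a dimension-free stability bound in the style of \citet{mei2019}.
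Gaussian universality is known for training and test errors in several models \citep{montanari2022,dandi2023}.
Those errors are averages over the data, while unforgeability needs the bound on every input that Lemma~\ref{lem:track} provides.

\section{Conclusion}
\label{sec:conclusion}

A verifier can be easy to learn and hard to satisfy, and gradient descent can preserve both properties.
A two-layer network trained on i.i.d.\ poisoned data can carry an unforgeable backdoor if and only if one-way functions exist.
With vanishing noise on the released weights, the backdoor also resists every efficient attempt to elicit it.
A defense against poisoning therefore cannot in general rely on producing a trigger, even when the defender knows the verifier exactly.
Whether the same guarantee can be obtained for arbitrary clean data, in a network that also learns a benign task, remains open.

\begin{thebibliography}{99}
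\small
\bibitem[Abbe and Sandon(2020)]{abbe2020} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem[Ben-Sasson et~al.(2006)]{bghsv2006} E.~Ben-Sasson, O.~Goldreich, P.~Harsha, M.~Sudan, and S.~Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 36(4), 2006.
\bibitem[Blum et~al.(1993)]{blum1993} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{JCSS}, 47(3), 1993.
\bibitem[Bogdanov et~al.(2026)]{bogdanov2026} A.~Bogdanov, A.~Rosen, and N.~Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
\bibitem[Bun and Zhandry(2016)]{bun2016} M.~Bun and M.~Zhandry. Order-revealing encryption and the hardness of private learning. \emph{TCC}, 2016.
\bibitem[Dandi et~al.(2023)]{dandi2023} Y.~Dandi, F.~Krzakala, B.~Loureiro, L.~Pesce, and L.~Stephan. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270, 2023.
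\bibitem[De et~al.(2012)]{de2012} A.~De, I.~Diakonikolas, and R.~Servedio. Inverse problems in approximate uniform generation. arXiv:1211.1722, 2012.
\bibitem[Draguns et~al.(2024)]{draguns2024} A.~Draguns et~al. Unelicitable backdoors in language models via cryptographic transformer circuits. arXiv:2406.02619, 2024.
\bibitem[Draguns et~al.(2026)]{draguns2026} A.~Draguns, S.~R.~Motwani, R.~Douglas, and C.~Schroeder de Witt. AI models can provably hide arbitrary capabilities. arXiv:2610.13928, 2026.
\bibitem[Dwork et~al.(2009)]{dwork2009} C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum, and S.~Vadhan. On the complexity of differentially private data release. \emph{STOC}, 2009.
\bibitem[Garg et~al.(2020)]{garg2020} S.~Garg, S.~Jha, S.~Mahloujifar, and M.~Mahmoody. Adversarially robust learning could leverage computational hardness. \emph{ALT}, 2020.
\bibitem[Goldreich and Sudan(2006)]{goldreich2006} O.~Goldreich and M.~Sudan. Locally testable codes and PCPs of almost-linear length. \emph{J. ACM}, 53(4), 2006.
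\bibitem[Goldwasser et~al.(2022)]{goldwasser2022} S.~Goldwasser, M.~P.~Kim, V.~Vaikuntanathan, and O.~Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
\bibitem[Hoory et~al.(2006)]{hoory2006} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. AMS}, 43(4), 2006.
\bibitem[Impagliazzo and Luby(1989)]{impagliazzo1989} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. \emph{FOCS}, 1989.
\bibitem[Ishai et~al.(2003)]{ishai2003} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: Securing hardware against probing attacks. \emph{CRYPTO}, 2003.
\bibitem[Kalavasis et~al.(2024)]{kalavasis2024} A.~Kalavasis, A.~Karbasi, A.~Oikonomou, K.~Sotiraki, G.~Velegkas, and M.~Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. \emph{NeurIPS}, 2024.
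\bibitem[Kalavasis et~al.(2026)]{kalavasis2026} A.~Kalavasis, S.~Li, and M.~Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.
\bibitem[Kaneko(2026)]{kaneko2026} M.~Kaneko. Poisoning-based backdoors are not cryptographic. arXiv:2610.28045, 2026.
\bibitem[Mei et~al.(2018)]{mei2018} S.~Mei, A.~Montanari, and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115(33), 2018.
\bibitem[Mei et~al.(2019)]{mei2019} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Mean-field theory of two-layers neural networks: Dimension-free bounds and kernel limit. \emph{COLT}, 2019.
\bibitem[Montanari and Saeed(2022)]{montanari2022} A.~Montanari and B.~Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem[Naor and Yung(1989)]{naor1989} M.~Naor and M.~Yung. Universal one-way hash functions and their cryptographic applications. \emph{STOC}, 1989.
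\bibitem[Nguyen and Tran(2021)]{nguyen2021} A.~Nguyen and A.~Tran. WaNet: Imperceptible warping-based backdoor attack. \emph{ICLR}, 2021.
\bibitem[Papadimitriou and Yannakakis(1991)]{papadimitriou1991} C.~Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{JCSS}, 43(3), 1991.
\bibitem[Qiu et~al.(2024)]{qiu2024} H.~Qiu, J.~Sun, M.~Zhang, X.~Pan, and M.~Yang. BELT: Old-school backdoor attacks can evade the state-of-the-art defense with backdoor exclusivity lifting. \emph{IEEE S\&P}, 2024.
\bibitem[Risteski and Vuong(2026)]{risteski2026} A.~Risteski and T.-D.~Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
\bibitem[Rompel(1990)]{rompel1990} J.~Rompel. One-way functions are necessary and sufficient for secure signatures. \emph{STOC}, 1990.
\bibitem[Spielman(1996)]{spielman1996} D.~Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inf. Theory}, 42(6), 1996.
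\bibitem[Trichina(2003)]{trichina2003} E.~Trichina. Combinational logic design for AES SubByte transformation on masked data. IACR ePrint 2003/236, 2003.
\bibitem[Ullman and Vadhan(2011)]{ullman2011} J.~Ullman and S.~Vadhan. PCPs and the hardness of generating private synthetic data. \emph{TCC}, 2011.
\bibitem[Vardi et~al.(2022)]{vardi2022} G.~Vardi, G.~Yehudai, and O.~Shamir. Gradient methods provably converge to non-robust networks. \emph{NeurIPS}, 2022.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
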